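# The Power and Limits of Learned Distortion for Balancing Privacy and Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated client can protect its model update with static noise, or it can learn a distortion that keeps its loss small. We study how much learning helps, in the worst case and for one round, when the release must be $(\varepsilon,\delta)$-differentially private. The losses are Lipschitz, the model has $d$ parameters, and the update is computed from $n$ records with bounded Euclidean sensitivity.

First, consider learners that see the update and query the loss locally, for example through gradients. For nonconvex losses, large $d$ and $n$, and polynomially small $\delta$, no such learner with $\exp(c(d/\log(1/\delta))^{1/3})$ queries beats static Gaussian noise by more than a constant factor. Second, with unlimited computation the optimal utility loss scales as $d^{5/4}/n$, against $\sqrt d$ for static noise. This holds for small $\varepsilon$ and $n\ge d/\varepsilon$, up to factors polylogarithmic in $n$, $d$, $1/\delta$ and the size of the record domain. Third, for weakly convex losses, log-concave sampling gives a utility loss governed by negative curvature, and this dependence is necessary for learners with polynomially many queries.

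## 1. Introduction

Federated learning [2] keeps data on the clients, but shared updates can reveal those data [3]. The standard protection adds noise whose law does not depend on the loss. Zhang et al. [1] proposed to learn the distortion instead. Their client takes gradient steps on its own loss, seeking a distortion $\alpha$ of the update $w$ that minimizes the utility loss $\mathcal L(w+\alpha)-\mathcal L(w)$.

Their analysis constrains the norm of $\alpha$. As they note, this gives no differential privacy guarantee. In the nonconvex case they prove stationarity, which does not compare the learned distortion with either static noise or the optimum. Two questions therefore remain. How good is the best distortion under a guarantee that holds against every attacker? Can it be found by querying the loss?

**Our Contributions.** Let the losses be $G$-Lipschitz and let the update have sensitivity $\Delta$. Static Gaussian noise of scale $\tau\asymp\Delta\sqrt{\log(1/\delta)}/\varepsilon$ has utility loss at most $G\tau\sqrt d$.

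- **A query barrier.** In high dimension and for small $\delta$, every private black-box learner with $\exp(c(d/\log(1/\delta))^{1/3})$ queries loses $\Omega(G\tau\sqrt d)$ on some nonconvex instance (Theorem 5.1). This differs from the usual hardness of nonconvex optimization, because the learner is handed a global minimizer. The difficulty is to conceal which minimizer it was handed.
- **The optimal distortion.** For small $\varepsilon$, $n\ge d/\varepsilon$ and a finite record domain, the optimal worst-case utility loss is $G\Delta d^{5/4}/(n\varepsilon^2)$, up to polylogarithmic factors that include the domain size (Theorem 5.2). The lower bound holds for a single FedSGD step. For an arbitrary record domain we obtain the upper bound with $d^{3/2}$ in place of $d^{5/4}$.
- **Negative curvature.** For $\kappa$-weakly convex losses, a log-concave sampler loses $O(d\tau^2(\kappa+G/(n\Delta)))$. In the regime of the two lower bounds above, the better of this sampler and static noise is optimal for polynomially many queries, up to a factor $\log(1/\delta)$ (Theorem 5.3).

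## 2. Related Work

**Distortion-based Protection.** Output perturbation makes a stable learner private by adding static noise [5, 6]. Bassily, Smith and Thakurta [7] use a noisy minimizer to localize a second private optimization, and both of our algorithms start this way. Dwork and Feldman [12] use stability to protect individual predictions. Watkins and Arora [11] analyze the privacy of gradient descent on perturbed objectives.

**Balance between Privacy and Utility.** Optimal excess risk is known for convex losses [7, 8]. Nonconvex guarantees usually compare with a stationary point or the global minimum [10]. Our benchmark, taken from [1], is the loss of a given stable update. Algorithm 2 is a direct application of the regularized exponential mechanism of Gopi, Lee and Liu [8]; the contribution there is the lower bound in terms of $\kappa$. Other query lower bounds concern convex optimization [13], or queries to a statistic of unknown sensitivity [14].

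**Origins of the Techniques.** The nested decoys in Theorem 5.1 adapt the decorated graphs of Gilyén, Hastings and Vazirani [15], which were devised to separate classical from adiabatic computation. Their embedding uses restricted isometry on subtrees, as in [16]. Theorem 5.2 uses Lasry–Lions smoothing [17], Gaussian process noise [19], and the median mechanism [18]. Its lower bound exploits the classical failure of dimension-free concentration for nonconvex Lipschitz functions on the cube [22].

## 3. Preliminaries

We fix one client and one round. The client holds $D=(z_1,\dots,z_n)\in\mathcal Z^n$. Its loss is $\mathcal L_D(y)=\frac1n\sum_i\ell(y;z_i)$, where each $\ell(\cdot;z):\mathbb R^d\to\mathbb R$ is $G$-Lipschitz. Norms are Euclidean. Datasets are *neighbors* if they differ in one record.

**Threat Model.** The server sees the released model. It may know the loss, the update rule and all records but one, and its computation is unrestricted.

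**Training Framework.** The client computes an undistorted update $w=W(D)$ and releases $y=w+\alpha$. We assume $\|W(D)-W(D')\|\le\Delta$ for neighbors. For example, the FedSGD step $W_0-\eta\nabla\mathcal L_D(W_0)$ has sensitivity at most $2\eta G/n$. We call $(\mathcal Z,\ell,W)$ an *instance*.

Throughout, $0<\varepsilon\le1$ and $0<\delta<1$, and $c,C$ denote positive absolute constants.

| Notation | Meaning |
|---|---|
| $L=\ln(3/\delta)$ | confidence level |
| $\tau=5\Delta\sqrt L/\varepsilon$ | scale of static noise |
| $h=d\ln(3nd)$ | order of the log-size of the search space |
| $\Lambda=\ln(3nd\lvert\mathcal Z\rvert/\delta)$ | logarithmic factor for finite $\mathcal Z$ |

## 4. The Framework

**Utility Loss.** The utility loss of a mechanism on an instance is
$$U=\sup_D\ \mathbb E\big[\mathcal L_D(y)-\mathcal L_D(W(D))\big].$$

**Privacy Leakage.** A mechanism is *private* if $\Pr_D[y\in E]\le e^\varepsilon\Pr_{D'}[y\in E]+\delta$ for all neighbors and all events $E$. We use composition, group privacy, and the Laplace and exponential mechanisms in their standard forms [4, 9].

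Shifting a standard Gaussian vector by a vector of norm $a$ gives privacy loss at most $a\sqrt{2L}+a^2/2$, except with probability $e^{-L}$. Hence
$$\text{a shift of norm at most }\sqrt2\,\Delta/\tau\text{ is }(\varepsilon/2,\delta/3)\text{-indistinguishable.}\tag{1}$$
In particular, the static distortion $\alpha\sim N(0,\tau^2I)$ is private and has $U\le G\tau\sqrt d$.

**The Optimization Problem.** We minimize $U$ subject to privacy in two models.

- An *unrestricted mechanism* knows the whole instance.
- A *black-box learner* receives $D$, the vector $W(D)$ and the numerical parameters, and makes adaptive queries. The answer to a query $y$ is any information determined by the losses in an arbitrarily small neighborhood of $y$, such as values and subdifferentials. The learner cannot evaluate $W$ on other datasets. It must be private on every instance of the class under consideration.

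The distortion-learning routine of [1] uses this black-box access.

## 5. Algorithms for Balancing Privacy and Utility

### 5.1 The Algorithms

Let $Z_0,Z_1\sim N(0,I_d)$ be independent.

**Algorithm 1 (arbitrary losses).**

1. Set $\tilde w=w+\tau Z_0$ and $R=\tau(\sqrt d+2\sqrt{\ln n})$. Translate a fixed $(\tau/n)$-net of the ball $B(0,R)$ by $\tilde w$. This gives a set $\mathcal N$ with $\ln|\mathcal N|\le Ch$.
2. Compute reference values $(u_z)_{z\in\mathcal Z}$ and a tolerance $s$ in one of two ways.
   - *Coarse variant:* set $u_z=\ell(\tilde w;z)$ and $s=GR$.
   - *Fine variant, for finite $\mathcal Z$:* smooth each $\ell(\cdot;z)$ into $f_z$ and form $\theta_z=f_z(w)+\tau\langle\nabla f_z(w),Z_1\rangle$. Obtain $u$ from $\theta$ by the median routine. Appendix C.1 specifies the smoothing, the routine and $s$.
3. Let $\mathcal Y=\{y\in\mathcal N:|\ell(y;z)-u_z|\le s\text{ for all }z\}$. Release $y\in\mathcal Y$ with probability proportional to $\exp(-\varepsilon n\mathcal L_D(y)/(16s))$. If $\mathcal Y$ is empty, release $\tilde w$.

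A loss is *$\kappa$-weakly convex* if adding $\kappa\|y\|^2/2$ makes it convex.

**Algorithm 2 (weakly convex losses).** Set $\tilde w=w+\tau Z_0$ and $\mu=2G/(n\Delta)$. Release a sample from the density proportional to $\exp(-\Phi(y)/(\mu\tau^2))$, where
$$\Phi(y)=\mathcal L_D(y)+\tfrac{\kappa+\mu}{2}\|y-\tilde w\|^2 .$$

### 5.2 Main Results

The query lower bounds use the following regime.

**Assumption 5.1.** We have $\delta\le\varepsilon^2/d$, $n\ge L/\varepsilon$, and $d\ge CL^4$ for a sufficiently large $C$.

**Theorem 5.1.** *Under Assumption 5.1, every private black-box learner that makes at most $\exp(c(d/L)^{1/3})$ queries has*
$$U\ge c\,G\tau\sqrt d$$
*on some instance.*

This matches static noise in $G,\Delta,d,\varepsilon$ and $\delta$ simultaneously, however large $n$ is. The next theorem shows that the obstruction is the number of queries.

**Theorem 5.2.**

*(a) Both variants of Algorithm 1 are private. On every instance to which they apply,*
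$$U\le C\,\frac{G\tau\,h^{3/2}}{n\varepsilon}\quad\text{(coarse)},\qquad U\le C\,\frac{G\tau\,h^{5/4}\Lambda^{3/4}}{n\varepsilon}\quad\text{(fine)}.$$
*The coarse variant is a black-box learner with $e^{O(h)}$ queries.*

*(b) Let $d\ge2$, $\varepsilon\le1/2000$, $\delta\le\varepsilon/2$ and $n\ge d/\varepsilon$. There is an instance with $|\mathcal Z|\le4d+1$, whose update is one FedSGD step, on which every private unrestricted mechanism has*
$$U\ge c\,\frac{G\Delta\,d^{5/4}}{n\varepsilon^2}.$$

The last theorem describes what can be gained with few queries.

**Theorem 5.3.** *Consider instances with $\kappa$-weakly convex losses.*

*(a) Algorithm 2 is private and has $U\le d\tau^2\big(\frac\kappa2+\frac{3G}{n\Delta}\big)$.*

*(b) Suppose that Assumption 5.1 holds, $\varepsilon\le1/2000$, $n\ge d/\varepsilon$ and $1\le A\le d/(256L)$. Every private black-box learner with at most $\delta^{-A}$ queries has, on some such instance,*
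$$U\ge\frac cA\min\Big\{G\tau\sqrt d,\ d\tau^2\Big(\kappa+\frac{G}{n\Delta L}\Big)\Big\}.$$

Part (a) is stated for exact sampling. The density is strongly log-concave, so standard methods approximate it in total variation with polynomially many loss evaluations [20]. Taking $\kappa=0$ gives dimension exponent $1$ for convex losses, so by Theorem 5.2(b) nonconvexity has a cost even with unlimited computation.

## Appendix A. Broader Impact and Limitations

Our results are worst-case statements about one round. They do not contradict the experiments of [1], which use particular networks and do not claim differential privacy. They show that a general guarantee for an efficient private distortion learner must use more about the loss than Lipschitz continuity, or more about the update than its sensitivity.

Two gaps remain. For unrestricted record domains, the optimal exponent of $d$ is only shown to lie in $[5/4,3/2]$. For large $n$, the logarithm of the number of queries needed to beat static noise lies between roughly $d^{1/3}$ and $d$.

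## Appendix B. Analysis for Theorem 5.1

The hard loss is the truncated distance to a random finite tree. Decoys prevent the learner from locating the center of the tree. Its output therefore stays on the side of the central edge where it started, which reveals the starting point.

**A two-point update.** Let $t=\lceil L/(4\varepsilon)\rceil$ and let records be bits. Given $w,w'$ with $\|w-w'\|\le t\Delta$, map a dataset with $k$ ones to $w+\min\{1,k/t\}(w'-w)$. This update has sensitivity at most $\Delta$.

Write $P$ for the output law on the all-zero dataset, and $P'$ for the law on a fixed dataset with $t$ ones. Group privacy gives
$$P'(E)\le e^{t\varepsilon}P(E)+\delta e^{t\varepsilon}/\varepsilon\le0.01\,e^LP(E)+0.01.\tag{2}$$
The second inequality uses $t\varepsilon\le L/4+1$, $\delta/\varepsilon\le\sqrt{\delta/d}$, $L\ge\ln d$, and the fact that $d$ is large.

**Parameters.** Let $K=\lceil e^{3L}\rceil$ and $M=\lfloor c_1d/L\rfloor$, for a small constant $c_1$. Put $b=4(r+1)^2+1$ and $H=(r+1)b$, where $r$ is the largest integer for which $H\le M/6400$. Then $r\asymp(d/L)^{1/3}$. By Assumption 5.1, the number $Q$ of queries satisfies $QM<2^r$ if $c$ is small enough.

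### B.1 A tree whose center is hidden

Color the edges of the infinite $K$-regular tree independently and uniformly from $\{0,\dots,r\}$. Fix a root $o$.

- The *level* of a vertex is the least color on its path from $o$. The root has level $r$.
- A vertex is a *cut* if it has an ancestor $b$ edges above it with the same level.
- The tree $T_o$ is what remains after deleting all cuts and their descendants.

The level drops at most $r$ times along a path, so $T_o$ has depth less than $H$. An *explorer* adaptively tests distinct vertices for membership in $T_o$. It may test a vertex only when its parent is known to be present.

**Lemma B.1.** *An explorer with $N<2^r$ tests has probability at most $0.01/(r+1)$ of testing a vertex of depth $b-1$ and level $r$.*

*Proof.* Call $o$ the *$r$-root*. For $k<r$, a *$k$-root* is a vertex of level $k$ whose parent has a higher level. Distinct $k$-roots have disjoint sets of descendants. A $k$-root is *solved* if some vertex of level $k$ lying $b-1$ edges below it is tested. We must bound the probability that $o$ is solved.

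For $1\le k\le r$ and $0\le i\le N$, let $u$ be the $i$-th tested vertex, with $u=o$ for $i=0$. Let $B_{k,i}$ be the event that $u$ is a solved $k$-root and at most one $(k-1)$-root below $u$ is solved. If $o$ is solved and no $B_{k,i}$ occurs, induction gives $2^r$ distinct solved $0$-roots. All of them were tested, contradicting $N<2^r$.

To bound $\Pr(B_{k,i})$, condition on:

- the explorer's coins and the identity of $u$;
- the colors of all edges not below $u$;
- the value $\min\{\text{color},k-1\}$ of each edge below $u$.

Assume that $u$ is a $k$-root. The run up to test $i$ does not depend on the edges below $u$. So each edge below $u$ whose color is at least $k-1$ still has color exactly $k-1$ with probability at least $1/(r+1)$, independently of the others.

Consider the cuts that the explorer meets below $u$. Cuts of level less than $k-1$ are determined by the conditioning. No cut of level $k$ is met before $u$ is solved. A cut of level $k-1$ that is met lies exactly $b$ edges below a solved $(k-1)$-root.

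On $B_{k,i}$ there is at most one such root $u'$. The index of the first test that meets one of its cuts identifies $u'$, as the $b$-th ancestor of the tested vertex. Given $u'$, the conditioning determines all level-$(k-1)$ cuts belonging to it.

Thus, on $B_{k,i}$, the sequence of tests up to the one that solves $u$ is determined by one of $N+1$ pieces of advice: that index, or "none". The solving vertex therefore belongs to a fixed list of at most $N(N+1)$ vertices. A fixed vertex $b-1$ edges below $u$ has level $k$ with conditional probability at most
$$\big(1-\tfrac1{r+1}\big)^{b-1}\le e^{-4(r+1)}.$$
Summing over the list and over $k,i$ gives at most $r\,8^re^{-4(r+1)}\le0.01/(r+1)$. ∎

### B.2 Embedding the tree

Give each edge an independent vector $g_e\sim N(0,I/d)$, which changes sign when the edge is reversed. Place the root at $x_o$, and set $x_v=x_u+\lambda g_e$ along each edge $e=(u,v)$, where $\lambda=t\Delta/2$.

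For a point $y$, call a vertex $v$ of depth at most $H$ *promising* if $\|y-x_v\|\le\|y-x_u\|$ for every ancestor $u$ of $v$. Let $S_o(y)$ be the union of the paths from $o$ to the promising vertices. This subtree does not depend on the colors.

**Lemma B.2.** *With probability at least $0.99$, both of the following hold.*

1. *Every vertex of depth at most $H$ lies within $\lambda\sqrt M/40$ of $x_o$.*
2. *For every $y$ within $\lambda\sqrt M/20$ of $x_o$, the tree $S_o(y)$ has fewer than $M/2$ edges.*

*Proof.* Rescale so that $x_o=0$ and $\lambda=1$. Encoding a subtree by its depth-first tour shows that at most $2K^{2M}\le2e^{8c_1d}$ subtrees contain $o$ and have at most $M$ edges.

A $d\times m$ matrix of independent $N(0,1/d)$ entries, $m\le d$, has all singular values in $1\pm(\sqrt{m/d}+x)$, except with probability $2e^{-dx^2/2}$ [21]. For small $c_1$, a union bound puts the singular values of the edge matrix of every such subtree in $[0.9,2]$, except with probability $e^{-\Omega(d)}$. On this event, vertices of depth at most $H$ have norm at most $2\sqrt H\le\sqrt M/40$. This is the first claim.

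Now fix such a subtree $S$ of depth at most $H$, with $m\in[M/2,M]$ edges directed away from $o$. Expose its edges from the root downward. The sum $\sum_{e=(u,v)\in S}\langle x_u,g_e\rangle$ is a martingale with conditionally Gaussian increments. On the event above, its total conditional variance is at most $4Hm/d$. The probability that this variance bound holds and the sum is below $-m/4$ is at most
$$\exp(-md/(128H))\le e^{-25d}.$$
By another union bound, we may assume that the sum is at least $-m/4$ for every such $S$.

Suppose $S_o(y)$ has at least $M/2$ edges. Add paths to promising vertices one at a time until their union $S$ first has $m\ge M/2$ edges. Then $m\le M$. Each added segment runs from an ancestor to a promising vertex, so the squared distance to $y$ at its end is at most that at its start. Summing over the segments,
$$0\ge\sum_{e=(u,v)\in S}\big(\|g_e\|^2+2\langle x_u,g_e\rangle-2\langle y,g_e\rangle\big)\ge0.81m-0.5m-4\|y\|\sqrt m .$$
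For $\|y\|\le\sqrt M/20$ this gives $m<0.42M$, a contradiction. ∎

### B.3 Proof of the theorem

For a finite subtree $T$, define the $G$-Lipschitz function
$$F_T(y)=G\min\Big\{s,\ \min_{v\in T}\|y-x_v\|\Big\},\qquad s=\lambda\sqrt M/40 .$$
Since $\lambda\ge\tau\sqrt L/40$, we have $s\ge c\tau\sqrt d$.

Fix adjacent vertices $o,o'$. Draw the colors, the edge vectors and $x_o\sim N(0,\sigma^2I)$ independently, with $\sigma$ large. Let $\mathcal C$ be the event that the edge $oo'$ has color $r$, so that $\Pr(\mathcal C)=1/(r+1)$.

The instance is drawn conditionally on $\mathcal C$. Every record has loss $F_{T_o}$, and the update is the two-point update with $w=x_o$ and $w'=x_{o'}$. Its sensitivity is at most $\Delta$ unless $\|g_{oo'}\|>2$, which has probability at most $0.01$. Both $w$ and $w'$ have loss zero.

Removing the edge $oo'$ splits $T_o$ into two sides. Let $E$ be the set of points strictly closer to the embedded side of $o'$ than to that of $o$.

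**Starting from $w$.** Before conditioning on $\mathcal C$, permuting the $K$ branches at $o$ preserves the law of the construction and leaves the learner's input and oracle unchanged. For at most one branch can the output be strictly closer to that branch than to the rest of $T_o$. Hence it lies in $E$ with probability at most $1/K$, and with probability at most $(r+1)/K\le e^{-L}$ given $\mathcal C$. Applying (2) to each valid instance and averaging,
$$\Pr[\text{the output from }w'\text{ lies in }E\mid\mathcal C]\le0.03.\tag{3}$$

**Starting from $w'$.** Take $\sigma$ so large that, at a cost of $0.01$ in total variation, $x_{o'}$ may be treated as independent of the colors and edge vectors. Root the tree at $o'$. At a further cost of $0.01$, assume the conclusions of Lemma B.2 for this root. Compare the real run with an *ideal run*, which has the same input and coins but uses the loss $F_{T_{o'}}$.

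Both $T_o$ and $T_{o'}$ are connected, contain $o'$, and have depth at most $H$ from it. Both losses are therefore locally constant outside the ball $B(x_{o'},\lambda\sqrt M/20)$. For $y$ inside this ball, every nearest vertex of either tree is promising, because its ancestors belong to that tree. Near $y$, each loss is thus determined by which vertices of $S_{o'}(y)$ are present.

Given the embedding, the ideal run can consequently be simulated by an explorer of $T_{o'}$ with at most $QM<2^r$ tests. By Lemma B.1, except with probability $0.01$ given $\mathcal C$, the path from $o'$ to each tested vertex begins with at most $b-2$ consecutive edges of color $r$.

Moving the root to $o$ lengthens this initial segment by at most one edge. So neither root produces a cut of level $r$ on the path to a tested vertex, and the cuts of lower level are the same for both roots. The two trees therefore agree on all tested vertices. By connectedness, they also agree below every vertex found absent. The real and ideal runs then receive the same answers and have the same output $y$.

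Before conditioning on $\mathcal C$, the ideal run is symmetric in the $K$ branches at $o'$. By Lemma B.2, the probability that its output lies in the ball and $o\in S_{o'}(y)$ is at most $M/K$. Given $\mathcal C$, it is at most $(r+1)M/K\le0.01$.

Outside these exceptions, suppose $F_{T_o}(y)<Gs$. Then $y$ lies in the ball, so $o\notin S_{o'}(y)$. All nearest vertices of $T_o$ are then on the side of $o'$, which means $y\in E$. With (3),
$$\Pr[F_{T_o}(y)<Gs\mid\mathcal C]\le0.07 .$$
Some valid instance therefore has $U\ge Gs/2\ge cG\tau\sqrt d$. ∎

## Appendix C. Analysis for Theorem 5.2

### C.1 The upper bound

**Smoothing.** Let $\rho=\tau h^{1/4}\Lambda^{3/4}$ and $\beta=G/\rho$. The Lasry–Lions envelope [17]
$$f_z(y)=\sup_x\inf_v\Big\{\ell(v;z)+\tfrac\beta4\|x-v\|^2-\tfrac\beta2\|y-x\|^2\Big\}$$
is $G$-Lipschitz and has a $\beta$-Lipschitz gradient. The infimum lowers values by at most $G^2/\beta$, and the supremum raises them by at most $G^2/(2\beta)$. Hence $|f_z-\ell(\cdot;z)|\le G\rho$.

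**The median routine.** Set
$$J=\lceil\log_2|\mathcal N|\rceil+1,\qquad\varepsilon_1=\frac{c\,\varepsilon}{\sqrt{JL}},\qquad\nu=2\beta\Delta\tau\sqrt\Lambda,\qquad a=4G\rho,\qquad\xi=\frac{C\nu\Lambda}{\varepsilon_1}.$$
Then $\xi\le C\beta\tau^2\sqrt h\,\Lambda^{3/2}=CG\rho$. The tolerance is $s=2a+3\xi\le CG\rho$.

Start with all points of $\mathcal N$ as candidates, and repeat at most $J$ times:

1. For every $z$, let $u_z$ be a median of $\ell(y;z)$ over the candidates $y$.
2. Select $z$ by the exponential mechanism with score $|\theta_z-u_z|$. Obtain an estimate $\hat\theta_z$ of $\theta_z$ by the Laplace mechanism. Each uses sensitivity $\nu$ and privacy parameter $\varepsilon_1$.
3. If $|\hat\theta_z-u_z|\le a+\xi$, return $u$. Otherwise delete the candidates with $|\ell(y;z)-\hat\theta_z|>a+\xi$.

If the candidates or rounds run out, return the current $u$. By advanced composition, for fixed $\tilde w$ the routine is $(\varepsilon/4,\delta/10)$-private with respect to changes of $\theta$ of size $\nu$ in the supremum norm.

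**Privacy.** Let $w'=w+v$ with $\|v\|\le\Delta$. Consider a hybrid run at $w'$ with noise $(Z_0-v/\tau,\ Z_1-v/\tau)$. It has the same $\tilde w$ as the run at $w$, and
$$\theta'_z-\theta_z=\big[f_z(w')-\langle\nabla f_z(w'),v\rangle-f_z(w)\big]+\tau\langle\nabla f_z(w')-\nabla f_z(w),Z_1\rangle .$$
The bracket is at most $\beta\Delta^2/2$ in absolute value. The last term is a centered Gaussian with standard deviation at most $\beta\Delta\tau$. Thus $\|\theta'-\theta\|_\infty\le\nu$ except with probability $|\mathcal Z|e^{-\Lambda}\le\delta/3$.

For any event $E$ concerning $(\tilde w,u)$, this and (1) give
$$P_w(E)\le e^{\varepsilon/4}P_{\rm hybrid}(E)+\tfrac\delta{10}+\tfrac\delta3\le e^{3\varepsilon/4}P_{w'}(E)+\delta .$$
In the coarse variant, the same conclusion follows directly from (1).

The last step of Algorithm 1 is the exponential mechanism for the score $\sum_i(\ell(y;z_i)-u_{z_i})$. On $\mathcal Y$ this score has sensitivity $2s$, so the step is $\varepsilon/4$-private. Composition proves privacy.

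**Utility.** Except with probability $n^{-2}$, we have $\|w-\tilde w\|\le R$. Then some $y_0\in\mathcal N$ is within $\tau/n$ of $w$. In the coarse variant $\mathcal Y=\mathcal N$, so $y_0\in\mathcal Y$.

In the fine variant, except with further probability $O(1/n)$, we have $|\theta_z-\ell(y_0;z)|\le a$ for all $z$, and every selection and estimate has error at most $\xi$. Then $y_0$ is never deleted. A round that does not return deletes all candidates on one side of a median, hence at least half of them. So the routine returns within $J$ rounds. At that time $\|\theta-u\|_\infty\le a+3\xi$, and therefore $y_0\in\mathcal Y$.

When $y_0\in\mathcal Y$, the exponential mechanism gives
$$\mathbb E\mathcal L_D(y)\le\mathcal L_D(w)+\frac{G\tau}{n}+\frac{16s\ln|\mathcal N|}{n\varepsilon}.$$
The excess loss never exceeds $G(R+\tau\|Z_0\|)$. The exceptional events thus contribute $O(GR/n)$, using Cauchy–Schwarz for the event $\tau\|Z_0\|>R$. Since $R\le3\tau\sqrt h$, substituting the two values of $s$ proves both bounds. The coarse variant needs only the loss values on $\mathcal N$. ∎

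### C.2 The lower bound

**The instance.** Let $m$ be the largest power of two not exceeding $d$, and regard $\mathbb R^m$ as a subspace of $\mathbb R^d$. Set
$$t=\lfloor1/(2000\varepsilon)\rfloor,\qquad a=t\Delta/2,\qquad B=Gam^{1/4}/2 .$$
Write $[x]_p$ for $x$ clipped to $[-p,p]$. Let $\mathsf H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$, and put $g_i(x)=[(\mathsf Hx)_i]_1$ for $x\in\{\pm1\}^m$. If $x,x'$ differ in $k$ coordinates, then
$$|g_i(x)-g_i(x')|\le\min\{2,2k/\sqrt m\}\le m^{-1/4}\|x-x'\|.\tag{4}$$

There are three kinds of records.

- A *blank* has loss $0$.
- A *position record* $(j,u)\in[m]\times\{\pm1\}$ has loss $-G[uy_j]_\zeta$, where $\zeta>0$ is arbitrarily small.
- A *test record* $(i,\sigma)\in[m]\times\{\pm1\}$ has loss
$$\min\Big\{B,\ \min_{x\in\{\pm1\}^m}\big(G\|y-ax\|-\sigma Bg_i(x)\big)\Big\}.$$

All losses are $G$-Lipschitz. Test losses are constant near $0$, because $Ga\sqrt m>2B$. The FedSGD step from $0$ with $\eta=n\Delta/(2G)$ is therefore $\frac\Delta2\sum ue_j$, summed over the position records. Its sensitivity is at most $\Delta$.

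Let $a\hat x$ be a point of the scaled cube nearest to $y$. Then $\|y-ax\|\ge\frac a2\|x-\hat x\|$ for all $x$. By (4), the test loss at $y$ is at least $-\sigma Bg_i(\hat x)$, with equality at $y=a\hat x$.

**A random dataset.** Let $X$ be uniform on the cube, $S=\mathsf HX$ and $\gamma=1/100$. Given $X$, draw independent signs $\sigma_i$ with means $\mu_i=[\gamma S_i]_{1/2}$. The dataset contains $t$ copies of each position record $(j,X_j)$, $t$ copies of each test record $(i,\sigma_i)$, and blanks. Its update is $aX$.

Let $\hat X$ be the cube point obtained by rounding the mechanism's output. Then
$$U\ge\frac{tB}{n}\sum_i\mathbb E\big[\sigma_ig_i(X)-\sigma_ig_i(\hat X)\big]-2G\zeta.\tag{5}$$

**The update scores well.** We have $\mathbb ES_i^2=1$ and $\mathbb ES_i^4\le3$, so Hölder's inequality gives $\mathbb E|S_i|\ge1/\sqrt3$. Also $\mathbb E|\mu_i-\gamma S_i|\le\gamma^2/2$, and $x[x]_1\ge|x|-1/4$ for all $x$. Hence
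$$\mathbb E\,\sigma_ig_i(X)\ge0.32\gamma-\gamma^2/2.\tag{6}$$

**A private output does not.** Changing one record moves the output law by at most $\tanh(\varepsilon/2)+\delta\le\varepsilon$ in total variation. Changing $t$ records moves it by at most $\vartheta=1/2000$. Conditioning on $X$ and on the other signs therefore gives
$$\mathbb E(\sigma_i-\mu_i)g_i(\hat X)\le\vartheta .$$

Flipping $X_j$ changes each $\mu_i$ by at most $2\gamma/\sqrt m$. Since $|\mu_i|\le1/2$, the two laws of $\sigma$ have Kullback–Leibler divergence at most $16\gamma^2/3$. By Pinsker's inequality, their total variation distance is at most $2\gamma$. The flip also changes $t$ position records. Consequently
$$\mathbb E\big(\mathbb E[X_j\mid\hat X]\big)^2\le\mathbb E\big|\mathbb E[X_j\mid\hat X]\big|\le2\gamma+\vartheta .$$
As $\mathsf H$ is orthogonal and $\|g(\hat X)\|\le\sqrt m$, Cauchy–Schwarz gives $\mathbb E\langle S,g(\hat X)\rangle\le m\sqrt{2\gamma+\vartheta}$. Thus
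$$\frac1m\sum_i\mathbb E\,\sigma_ig_i(\hat X)\le\vartheta+\gamma^2/2+\gamma\sqrt{2\gamma+\vartheta}.\tag{7}$$

The right side of (6) exceeds that of (7) by more than $10^{-3}$. For small enough $\zeta$, (5) yields $U\ge c\,tBm/n\ge cG\Delta d^{5/4}/(n\varepsilon^2)$. ∎

## Appendix D. Analysis for Theorem 5.3

### D.1 The upper bound

We use the following theorem of Gopi, Lee and Liu [8]. Suppose $V,V'$ are $p$-strongly convex and $V-V'$ is $q$-Lipschitz. Then the densities proportional to $e^{-V}$ and $e^{-V'}$ satisfy every $(\varepsilon,\delta)$-indistinguishability bound satisfied by $N(0,1)$ and $N(q/\sqrt p,1)$.

For fixed $\tilde w$, the potential $\Phi/(\mu\tau^2)$ is $\tau^{-2}$-strongly convex. Changing one record alters it by a function with Lipschitz constant $2G/(n\mu\tau^2)=\Delta/\tau^2$. So $q/\sqrt p=\Delta/\tau$. By (1), both the release of $\tilde w$ and the sampling step are $(\varepsilon/2,\delta/3)$-private, and their composition is private.

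Given $\tilde w$, convexity and integration by parts yield
$$\mathbb E\Phi(y)-\Phi(w)\le\mathbb E\langle\nabla\Phi(y),y-w\rangle=d\mu\tau^2 .$$
Since $\mathcal L_D\le\Phi$ and $\mathbb E\|w-\tilde w\|^2=d\tau^2$, we obtain $U\le d\tau^2(\kappa+3\mu)/2$. ∎

### D.2 The lower bound

**The curvature term.** Use the two-point update of Appendix B, with $t=\lceil L/(4\varepsilon)\rceil$. Draw $w\sim N(0,\sigma^2I)$ and an independent uniform unit vector $e$. Set
$$\lambda=t\Delta,\qquad w'=w+\lambda e,\qquad s=\lambda\sqrt{d/(256AL)},\qquad\kappa'=\min\{\kappa,G/s\}.$$
Then $s\ge\lambda$ and $s\ge c\tau\sqrt{d/A}$. Define
$$\psi(x)=\begin{cases}x^2&x\le\lambda/4,\\ \lambda^2/8-(x-\lambda/2)^2&\lambda/4\le x\le3\lambda/4,\\ (x-\lambda)^2&x\ge3\lambda/4.\end{cases}$$
For $y=w+xe+v$ with $v\perp e$, put $q(y)=\psi(x)+\|v\|^2$. Then $\nabla q$ is $2$-Lipschitz and $\|\nabla q\|^2\le4q$. Moreover, $q(y)$ is at least the squared distance from $y$ to the segment $[w,w']$.

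Let $\phi(x)=x-x^2/2$ for $x\le1$ and $\phi(x)=1/2$ otherwise. Give every record the loss
$$F(y)=\tfrac16\kappa's^2\,\phi\big(q(y)/s^2\big).$$
This loss is $G$-Lipschitz and has a $\kappa'$-Lipschitz gradient. It vanishes at $w$ and $w'$, and equals $\kappa's^2/12$ where $q\ge s^2$.

Consider the cap
$$\Gamma=\{y:\ \|y-w\|\le2s,\ \langle y-w,e\rangle\ge\lambda/4\}.$$
Outside $\Gamma$, the loss agrees locally with the loss obtained by replacing $q$ with $\|y-w\|^2$. A run from $w$ on that loss is independent of $e$. Each of its queries, and its output, lies in $\Gamma$ with probability at most
$$\exp\big(-d\lambda^2/(128s^2)\big)=e^{-2AL}.$$
There are at most $\delta^{-A}+1\le e^{AL}$ such points. So the real output from $w$ lies in $\Gamma$ with probability at most $e^{-L}$. By (2), the output from $w'$ lies in $\Gamma$ with probability at most $0.02$.

For large $\sigma$, the pair $(w',e)$ is within $0.01$ in total variation of an independent pair. The same argument then shows that the output from $w'$ lies in the mirror image of $\Gamma$, across the bisector of $w$ and $w'$, with probability at most $0.02$. These two caps cover $\{q<s^2\}$. Hence some instance has
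$$U\ge\kappa's^2/24\ge\frac cA\min\{\kappa d\tau^2,\ G\tau\sqrt d\}.$$

**The term in $1/n$.** This is the usual reduction to mean estimation [7]. Let the records lie in the ball $B(0,n\Delta/2)$, and let $W$ be their mean. Let
$$\ell(y;z)=\frac{G\|y-z\|^2}{2n\Delta}\qquad\text{for }\|y-z\|\le n\Delta,$$
extended with slope $G$ in $\|y-z\|$ beyond that range. This loss is convex and $G$-Lipschitz. Projecting the output onto the ball does not increase the loss, and inside the ball the excess loss is $G\|y-W\|^2/(2n\Delta)$.

Take $t=\lfloor1/(2000\varepsilon)\rfloor$ and $X$ uniform in $\{\pm1\}^d$. Use $t$ copies of $\frac{n\Delta}2X_je_j$ for each $j$, and pad with zeros. Then $W=\frac{t\Delta}2X$. Flipping $X_j$ moves the output law by at most $1/2000$ in total variation, so each coordinate fails to have the sign $X_j$ with probability at least $0.49$. Therefore
$$U\ge c\,\frac{G\Delta d}{n\varepsilon^2}\ge c\,\frac{d\tau^2G}{n\Delta L}.$$
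The larger of the two lower bounds gives Theorem 5.3(b). ∎
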